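# RIGIDITY OF CONE REDUCIBLE CONES THAT CAN BE RESCALED AT ONE EXTREME RAY

Claude

*Autonomous unpublished manuscript*

We ask which cone reducible cones share the scaling symmetry of the ice-cream and semidefinite cones. We show that an indecomposable proper convex cone that is $C^2$-cone reducible at every point is symmetric as soon as one of its extreme rays is a conical limit point of its automorphism group. No curvature or transitivity assumption is needed. It follows that, among proper cones, the $C^2$-cone reducible quasi-homogeneous ones and the $C^1$-cone reducible homogeneous ones are exactly the symmetric cones.

## 1. Introduction

Let $K$ be a *proper* cone in a finite-dimensional space $Y$, i.e., a closed convex pointed cone with nonempty interior. The sensitivity theory of Bonnans and Shapiro [3] and Shapiro [12] for constraints $G(x,u)\in K$ uses local descriptions of the form

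$$K\cap\mathcal V=\{y\in\mathcal V:\Xi(y)\in Q\},\tag{1.1}$$

where $\mathcal V$ is a neighborhood of a point $y_0\in K$, $\Xi$ is a submersion vanishing at $y_0$, and $Q$ is a pointed cone. If such a description exists at every point, then $K$ is called cone reducible.

The two curved examples in [12], the ice-cream cone and the semidefinite cone, have a further property. At an extreme ray, they are reduced by a Schur complement

$$\Xi(t,w,z)=z-t^{-1}B(w,w),\tag{1.2}$$

where $B$ is bilinear. The curvature ("sigma") term, which is given by $B$, thus describes these cones without a remainder. As a result, the mappings $(t,w,z)\mapsto(t,\varepsilon^{-1/2}w,\varepsilon^{-1}z)$ are automorphisms, and they return a point approaching $(1,0,0)$ along an interior segment to a fixed compact part of the interior. We say that $K$ is *rescalable* at a boundary point if some sequence of automorphisms does this. In projective geometry, such a point is called a conical limit point.

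Which other cone reducible cones can be rescaled at an extreme ray? There are many candidates, since every proper cone $Q$ and every $Q$-positive $B$ define, through (1.2), a *Siegel cone* that is rescalable and cone reducible at $(1,0,0)$. We prove that reducibility at the remaining points excludes all but the classical ones. If $K$ is $C^2$-cone reducible at every point and rescalable at one extreme ray, then the indecomposable factor of $K$ containing this ray is symmetric (Theorem 5.1). We also show that every nonsymmetric homogeneous proper cone has a point at which no reduction exists, even of class $C^1$.

The closest earlier results come from convex projective geometry. By Benzécri [2], a properly convex domain with a cocompact automorphism group and an osculating ellipsoid is an ellipsoid (see also Jo [8]). Socié-Méthou [13] and Zimmer [17] replaced cocompactness by much weaker conditions for domains with $C^2$ boundary. These results are real counterparts of the Wong–Rosay theorem [11, 16], which Pinchuk [10] extended to homogeneous domains with piecewise smooth boundary. Symmetric cones of higher rank have been characterized among homogeneous cones (see, e.g., [9, 15]) and, by Zimmer [18], among cones with a discrete cocompact group. Each of these results on convex sets assumes either a smooth boundary point, and then yields only the ice-cream cone, or a cocompact group. With cone reducibility in place of smoothness, we obtain all indecomposable symmetric cones from a condition on the group at a single ray.

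The proof has two parts. In Sec. 3, we classify the cone reducible Siegel cones by studying their tangent cones on the hyperplane $t=0$. In Sec. 4, we show that a rescalable extreme ray forces a $C^2$-cone reducible cone to be a Siegel cone. The last step there is Benzécri's rescaling argument. It requires definite curvature, and most of that section is spent showing that definiteness is automatic.

We write $C\cong C'$ for linearly isomorphic cones, $C^*$ for the cone of linear functionals nonnegative on $C$, $\operatorname{lin}(C)$ for the lineality space, and $T_C(y)$ for the tangent cone. The cone $\{0\}$ in the zero space counts as proper. The group of linear automorphisms of $K$ is $\operatorname{Aut}(K)$. A proper cone $K$ is *homogeneous* if this group is transitive on $\operatorname{int}(K)$, and *quasi-homogeneous* if some compact subset of $\operatorname{int}(K)$ meets every orbit in $\operatorname{int}(K)$. It is *symmetric* if it is homogeneous and self-dual for some scalar product. A nonzero cone is *indecomposable* if it is not a direct sum of two nonzero cones. Sets converge in the sense of Painlevé and Kuratowski.

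## 2. Local Cones and Rescaling

**Definition 2.1** ([3, 12])**.** Let $r\in\{1,2\}$. A proper cone $K$ is *$C^r$-cone reducible at* $y_0\in K$ if (1.1) holds for a neighborhood $\mathcal V$ of $y_0$, a closed convex pointed cone $Q$ in a finite-dimensional space $Z$, and a $C^r$ mapping $\Xi:\mathcal V\to Z$ with $\Xi(y_0)=0$ and $D\Xi(y_0)Y=Z$. It is *$C^r$-cone reducible* if this is true at all its points.

The notion used in [12] corresponds to $r=2$. For $y\in K$, put

$$L_K(y):=\operatorname{lin}(T_K(y)),\qquad Q_K(y):=T_K(y)/L_K(y),\qquad \nu_K(y):=\dim Q_K(y).$$

We call $Q_K(y)$ the *local cone* at $y$. It is a proper cone in $Y/L_K(y)$. Since $T_K(y)=\operatorname{cl}(K+\mathbb Ry)$, we have

$$y\in L_K(y),\qquad Q_K(0)=K,\qquad Q_K(y)^*=K^*\cap y^\perp .\tag{2.1}$$

A $C^1$ submersion is a linear projection in suitable local coordinates. Hence, if $\Xi$ is such a submersion on an open set $\mathcal V$ and (1.1) holds, then

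$$T_K(y)=D\Xi(y)^{-1}T_Q(\Xi(y)),\qquad Q_K(y)\cong Q_Q(\Xi(y)),\qquad y\in K\cap\mathcal V.\tag{2.2}$$

Here $Q$ is proper because $\Xi$ is an open mapping.

**Lemma 2.1.** *Let $\Xi$ be a $C^1$ reduction of $K$ at $y_0$. For $y\in K$ near $y_0$, we have $\nu_K(y)\le\nu_K(y_0)$, with equality iff $\Xi(y)=0$. In the case of equality, $L_K(y)=\ker D\Xi(y)$ and $Q_K(y)\cong Q_K(y_0)$.*

*Proof.* Apply (2.2). By (2.1), the cone $Q_Q(z)$ equals $Q$ for $z=0$ and has smaller dimension for $z\neq0$. □

In Sec. 3, we need only the following consequence of $C^1$-cone reducibility.

**Definition 2.2.** A proper cone $K$ is *tangentially stable* if every $y_0\in K$ has a neighborhood in which each $y\in K$ satisfies either $\nu_K(y)<\nu_K(y_0)$ or $Q_K(y)\cong Q_K(y_0)$.

Every proper cone is a direct sum of indecomposable cones, called its *factors*, and these are unique up to order (see, e.g., [7]). An indecomposable symmetric cone $A$ is the cone of squares of a simple Euclidean Jordan algebra $J$, and it is self-dual for $\langle x,y\rangle=\operatorname{tr}(xy)$. Let $e$, $k$, and $d$ be the unit, rank, and Peirce constant of $J$, with $d=0$ if $k=1$. Then $\dim J=k+k(k-1)d/2$. We use the following standard facts [4, Chaps. III and IV].

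**(J1)** Every element of $J$ is a linear combination of some Jordan frame $c_1,\dots,c_k$. The extreme rays of $A$ are spanned by the primitive idempotents, which have trace one and lie in one orbit of $\operatorname{Aut}(A)$. For $a\in\operatorname{int}(A)$, the quadratic representation $P(a)$ is a self-adjoint automorphism of $A$, and $P(a^{-1/2})a=e$.

**(J2)** The set $\mathcal P$ of primitive idempotents is a compact connected manifold of dimension $(k-1)d$. If $c_1,c_2\in\mathcal P$ are orthogonal, then the elements of $\mathcal P$ orthogonal to $e-c_1-c_2$ form a sphere of dimension $d$.

**(J3)** If $c$ is the support idempotent of $x\in A$, then $L_A(x)$ is the orthogonal complement of the Peirce space $J(c,0)$. Thus $\dim L_A(x)\ge1+(k-1)d$ for $x\ne0$, with equality iff $x$ spans an extreme ray. In that case, $A\cap L_A(x)=\mathbb R_+x$.

The next lemma recognizes an extreme ray of a symmetric factor from its local cone.

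**Lemma 2.2.** *Let $A$ be an indecomposable symmetric cone, and let $a$ span an extreme ray of $A$. Suppose that proper cones $C,R$ and a point $z\in C$ satisfy*

$$C\cong A\oplus R,\qquad Q_C(z)\cong Q_A(a)\oplus R .$$

*Then $z$ spans an extreme ray of a factor of $C$ isomorphic to $A$.*

*Proof.* Comparing dimensions, we obtain

$$\dim L_C(z)=\dim L_A(a)=1+(k-1)d,\tag{2.3}$$

so $z\neq0$. Decompose $C=\bigoplus C_i$ into factors and write $z=\sum z_i$. Then $Q_C(z)\cong\bigoplus Q_{C_i}(z_i)$. Among the factors with $z_i\ne0$, let $C_j$ have the largest dimension. Whenever $z_i\ne0$, the cone $Q_{C_i}(z_i)$ has smaller dimension than $C_j$. Therefore, $Q_C(z)$ has fewer factors isomorphic to $C_j$ than $C$ has. Since both cones have a summand isomorphic to $R$, it follows that $C_j\cong A$.

Now $\dim L_C(z)=\sum\dim L_{C_i}(z_i)$. By (2.1), (2.3), and (J3), the vector $z_j$ spans an extreme ray and all other $z_i$ vanish. □

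**Definition 2.3.** A proper cone $K$ is *rescalable at* $y_0\in K$ if there exist $p\in\operatorname{int}(K)$, $\varepsilon_n\downarrow0$, and $g_n\in\operatorname{Aut}(K)$ such that

$$q_n:=g_n(y_0+\varepsilon_np)\to q\in\operatorname{int}(K).\tag{2.4}$$

A quasi-homogeneous cone is rescalable at every point. We pass to limits by means of the following form of the properness theorem of [2].

**Lemma 2.3.** *Let closed convex cones $K_n$ and $C_n$ converge to proper cones $K$ and $C$, and let $u_n$ be linear mappings with $u_nK_n\subset C_n$. If $u_nq_n$ is bounded for some sequence $q_n\to q\in\operatorname{int}(K)$, then the sequence $u_n$ is bounded, and its accumulation points map $K$ into $C$.*

*Proof.* Any limit of positive multiples of the $u_n$ along a subsequence maps $K$ into $C$. If $u_n$ were unbounded, then $u_n/\|u_n\|$ would have an accumulation point $u\neq0$ with $uq=0$. For all small $y$, we would have $\pm uy=u(q\pm y)\in C$, and hence $u=0$. □

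## 3. Rigidity of Siegel Cones

Let $Q\subset Z$ be a proper cone and $W$ be a finite-dimensional space. For a symmetric bilinear mapping $B:W\times W\to Z$, write $B(w):=B(w,w)$. We call $B$ *$Q$-positive* if $B(w)\in Q\setminus\{0\}$ for all $w\ne0$.

**Definition 3.1** (cf. [14, 15])**.** The *Siegel cone* of a $Q$-positive mapping $B$ is

$$S(Q,B):=\{(t,w,z)\in\mathbb R\times W\times Z:\ t\ge0,\ z\in Q,\ tz-B(w)\in Q\}.$$

The cone $S=S(Q,B)$ is proper, and $(1,0,0)$ spans an extreme ray. It is generated by the vectors $(1,w,B(w))$, $w\in W$, and $(0,0,z)$, $z\in Q$. Thus, for the pairing $st+2v(w)+\mu(z)$,

$$S^*=\{(s,v,\mu):\ \mu\in Q^*,\ s+2v(w)+\mu(B(w))\ge0\ \ \forall\,w\in W\}.\tag{3.1}$$

For $t>0$, the cone $S$ is described by the submersion (1.2), and (2.2) gives

$$Q_S(t,w,z)\cong Q_Q(z-t^{-1}B(w)).\tag{3.2}$$

In particular, $Q_S(1,0,z)\cong Q_Q(z)$, so tangential stability passes from $S$ to $Q$.

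**Example 3.1.** The ice-cream cone corresponds to $Q=\mathbb R_+$ and $B(w)=\|w\|^2$. The semidefinite cone $\mathcal S^n_+$ corresponds to $Q=\mathcal S_+^{n-1}$ and $B(w)=ww^T$. For $W=\{0\}$, we get $\mathbb R_+\oplus Q$. By Vinberg's theory, every nonzero homogeneous proper cone is isomorphic to a Siegel cone ([15]; see also [14]).

We now compute the local cones on the hyperplane $t=0$. For $z_0\in Q$, put

$$L:=L_Q(z_0),\qquad \bar Q:=Q_Q(z_0),\qquad E:=\{w\in W:B(w)\in L\}.\tag{3.3}$$

By (2.1), $E$ is the common kernel of the positive-semidefinite forms $\mu\circ B$, $\mu\in Q^*\cap z_0^\perp$. Hence $E$ is a linear space and $B(E,W)\subset L$. Consequently, $B$ induces a $\bar Q$-positive mapping $\bar B:W/E\times W/E\to Z/L$.

**Lemma 3.1.** *We have $Q_S(0,0,z_0)\cong S(\bar Q,\bar B)$.*

*Proof.* An element $(s,v,\mu)$ of $S^*$ vanishes at $(0,0,z_0)$ iff $\mu\in\bar Q^*$. For such $\mu$, the inequality in (3.1) forces $v$ to vanish on $E$. These elements therefore form the cone $S(\bar Q,\bar B)^*$, and the assertion follows from (2.1). □

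Call $w_0\in W\setminus\{0\}$ *generic* if the linear mapping $B(w_0,\cdot)$ has the largest possible rank. If $W\neq\{0\}$, then the generic vectors form an open dense set.

**Lemma 3.2.** *Suppose that $S(Q,B)$ is tangentially stable. Let $w_0\neq0$, and use the notation (3.3) with $z_0=B(w_0)$. Then*

$$\dim L+\dim E\le\dim W+1.\tag{3.4}$$

*If $w_0$ is generic, then equality holds and $Q\cong S(\bar Q,\bar B)$.*

*Proof.* The points $(s^2,sw_0,z_0)\in S$ tend to $(0,0,z_0)$ as $s\downarrow0$. By (3.2), their local cones are isomorphic to $Q$. Tangential stability and Lemma 3.1 give

$$\dim Z\le1+(\dim W-\dim E)+(\dim Z-\dim L),$$

and $Q\cong S(\bar Q,\bar B)$ in the case of equality. This proves (3.4).

Let $w_0$ be generic and $U:=\ker B(w_0,\cdot)$. Since $w_0\in E$, we have $B(w_0,W)\subset L$. We claim that $U\subset E$, by a classical argument on matrices of bounded rank (cf. [5]). Choose $w_1,\dots,w_l$ so that the vectors $B(w_0,w_i)$ form a basis of $B(w_0,W)$. Suppose that $u\in U$ and $B(u)\notin B(w_0,W)$. Then, for small $s\ne0$, the vectors

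$$B(w_0+su,w_i),\quad i=1,\dots,l,\qquad s^{-1}B(w_0+su,u)=B(u)$$

are linearly independent, contrary to the maximality of $l$. Hence $B(u)\in L$, which proves the claim.

Since $w_0\in E\setminus U$, we obtain

$$\dim L\ge\dim W-\dim U\ge\dim W-\dim E+1 .$$

Thus equality holds in (3.4). □

Lemma 3.2 says that the base cone $Q$ is again a Siegel cone, which permits an induction. The next lemma will complete the inductive step. We use the notation of (J1)–(J3).

**Lemma 3.3.** *Let $A\subset J$ be an indecomposable symmetric cone, $W\ne\{0\}$, and $B:W\times W\to J$ be $A$-positive. Put*

$$E_c:=\{w:B(w)\in\mathbb R_+c\},\quad c\in\mathcal P,\qquad m:=\dim W-(k-1)d .$$

*Suppose that $B(w)$ spans an extreme ray for every $w\neq0$, and that $\dim E_c\le m$ whenever $E_c\ne\{0\}$. Then $S(A,B)$ is an indecomposable symmetric cone.*

*Proof.* Equip $W$ with the Euclidean norm given by $\|w\|^2=\langle e,B(w)\rangle$. For $x\in J$, define a self-adjoint operator $\rho(x)$ on $W$ by $\langle\rho(x)w,w\rangle=\langle x,B(w)\rangle$. Then $\rho(e)=I$, $\rho(x)\succeq0$ for $x\in A$, and $E_c=\ker\rho(e-c)$. The mapping $w\mapsto B(w)$ sends the unit sphere $\Sigma$ of $W$ into $\mathcal P$.

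*Step 1: $\Sigma\to\mathcal P$ is a sphere bundle.* Let $w_0\in\Sigma$, $c=B(w_0)$, and $U=\ker B(w_0,\cdot)$. For $u\in U$, the vector $B(w_0+u)=c+B(u)$ spans an extreme ray, so $u\in E_c$. Also, $w_0\in E_c\setminus U$, and $B(w_0,W)\subset L_A(c)$ by the observation following (3.3). Hence

$$1+(k-1)d\ge\dim B(w_0,W)=\dim W-\dim U\ge\dim W-\dim E_c+1\ge1+(k-1)d .$$

Thus $\dim E_c=m$, and the mapping $\Sigma\to\mathcal P$ has rank $(k-1)d$ at $w_0$. It is therefore a submersion. Since $\Sigma$ is compact and $\mathcal P$ is connected, it is onto, and by Ehresmann's theorem it is a locally trivial bundle. Its fiber over $c$ is the unit sphere $\mathbb S^{m-1}$ of $E_c$.

*Step 2: $\dim W=km$.* This is clear for $k=1$. For $k\ge2$, we must show that $m=d$. Take orthogonal $c_1,c_2\in\mathcal P$, and restrict the bundle to the $d$-sphere in (J2). The total space of the restriction is the unit sphere of $\ker\rho(e-c_1-c_2)$, and it has dimension $m+d-1$.

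Remove the fiber over $c_1$. What remains is the complement of a great $\mathbb S^{m-1}$ in $\mathbb S^{m+d-1}$, which is homotopy equivalent to $\mathbb S^{d-1}$. It is also an $\mathbb S^{m-1}$-bundle over $\mathbb R^d$, which is homotopy equivalent to $\mathbb S^{m-1}$. Hence $m=d$.

*Step 3: $\rho$ is a representation of $J$.* Let $c_1,\dots,c_k$ be a Jordan frame. The operator $\rho(c_i)$ is the identity on $E_{c_i}$. It vanishes on $E_{c_j}$ for $j\ne i$, because $0\preceq\rho(c_i)\preceq\rho(e-c_j)$. By Step 2, $W$ is the orthogonal sum of the spaces $E_{c_i}$, and $\rho(c_i)$ is the orthogonal projection onto $E_{c_i}$. By (J1), it follows that $\rho(x^2)=\rho(x)^2$ for all $x\in J$. Polarizing, we get $\rho(P(a)x)=\rho(a)\rho(x)\rho(a)$, i.e.,

$$B(\rho(a)w)=P(a)B(w).\tag{3.5}$$

*Step 4: $S=S(A,B)$ is homogeneous and indecomposable.* For $v\in W$ and $a\in\operatorname{int}(A)$, put

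$$\tau_v(t,w,z):=(t,\ w+tv,\ z+2B(v,w)+tB(v)),\qquad \delta_a(t,w,z):=(t,\rho(a)w,P(a)z).$$

These are automorphisms of $S$, the second by (3.5). Together with positive scalars, they move every interior point to $(1,0,e)$. So $S$ is homogeneous.

The rays through the points $\tau_w(1,0,0)=(1,w,B(w))$ are extreme and form a connected set. Every other extreme ray is spanned by some $(0,0,c)$, $c\in\mathcal P$, and lies in the closure of this set because $c=B(w)$ for some $w$. Thus the set of extreme rays is connected, which is impossible for a decomposable cone.

*Step 5: $S$ is self-dual.* We use the scalar product $ts+2\langle w,v\rangle+\langle z,x\rangle$ of $(t,w,z)$ and $(s,v,x)$. If $B(w)=\|w\|^2c$ with $c\in\mathcal P$, then $w\in E_c$, and

$$\langle B(w),B(v)\rangle=\|w\|^2\|\rho(c)v\|^2\ge\langle w,v\rangle^2.$$

Hence the scalar product of $(1,w,B(w))$ and $(1,v,B(v))$ is at least $(1+\langle w,v\rangle)^2$. The products involving the generators $(0,0,z)$ are nonnegative as well, so $S\subset S^*$.

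Conversely, let $(s,v,x)\in\operatorname{int}(S^*)$. Then $x\in\operatorname{int}(A)$. The mappings $\delta_a$ are self-adjoint and so preserve both $S$ and $S^*$. We may therefore assume that $x=e$. Pairing with $(1,-v,B(v))$ gives $s>\|v\|^2$. Since $B(v)=\|v\|^2c$ for some $c\in\mathcal P$, we have $se-B(v)\in A$, i.e., $(s,v,e)\in S$. □

**Theorem 3.1.** *Suppose that $S(Q,B)$ is tangentially stable, as is the case if it is $C^1$-cone reducible. Then $Q=Q_1\oplus Q_2$, where $B$ takes values in the span of $Q_1$ and $S(Q_1,B)$ is an indecomposable symmetric cone. In particular, $S(Q,B)=S(Q_1,B)\oplus Q_2$.*

*Proof.* We use induction on $\dim S(Q,B)$. If $W=\{0\}$, take $Q_1=\{0\}$. Otherwise, let $w_0$ be generic and $z_0=B(w_0)$. By Lemma 3.2, $Q\cong S(\bar Q,\bar B)$. Since $Q$ is tangentially stable, the induction hypothesis gives

$$Q\cong A\oplus\bar Q_2,\qquad Q_Q(z_0)=\bar Q=\bar Q_1\oplus\bar Q_2,$$

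where $A=S(\bar Q_1,\bar B)$ is indecomposable and symmetric. By (3.2), $\bar Q_1\cong Q_A(1,0,0)$. Lemma 2.2 now shows that $B(w_0)$ spans an extreme ray of a symmetric factor of $Q$.

For each factor $C$ of $Q$, the set $\{w:B(w)\in C\}$ is a linear space, namely the space $E$ in (3.3) for a relative interior point of $C$. These finitely many spaces cover the generic vectors, so one of them is $W$. Let $Q_1$ be the corresponding factor and $Q_2$ be the sum of the others. Then $Q_1$ is symmetric. By continuity and (J2), $B(w)$ spans an extreme ray of $Q_1$ for every $w\ne0$.

Finally, let $k$ and $d$ refer to $Q_1$. Take any $w_0\ne0$, and let $c$ be the primitive idempotent on the ray of $B(w_0)$. By (J3), we have $\dim L=1+(k-1)d$ and $E=E_c$ in (3.3). So (3.4) reads $\dim E_c\le\dim W-(k-1)d$, and Lemma 3.3 applies. □

## 4. Reduction to a Siegel Cone

In this section, $K\subset Y$ is a $C^2$-cone reducible proper cone, $\dim Y\ge2$, the vector $y_0$ spans an extreme ray, and (2.4) holds. We first replace the sequence $g_n$ by a single contracting automorphism. Obtaining such an automorphism from a limit of rank one is a standard device (see [18, Sec. 2]). Here we also need to control its spectrum on the local cone.

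**Lemma 4.1.** *There exist linear coordinates $(t,w,z)\in\mathbb R\times W\times Z$ on $Y$ and an automorphism $\gamma(t,w,z)=(t,\gamma_Ww,\gamma_Zz)$ of $K$ such that:*

(i) *$t\ge0$ on $K$, the point $x=(1,0,0)$ lies in $K$, and $L_K(x)=\mathbb R\times W\times\{0\}$;*

(ii) *$y_0$ lies in the hyperplane $t=1$, and $\nu_K(y_0)=\dim Z$;*

(iii) *all eigenvalues of $\gamma_W$ and $\gamma_Z$ have modulus less than $1/2$, and the ratio of the moduli of any two eigenvalues of $\gamma_Z$ is less than $2$.*

*Proof.* Put $h_n=g_n^{-1}$ and $L=L_K(y_0)$, and let $\pi:Y\to Y/L$ be the quotient mapping. The vectors $g_ny_0$ and $\varepsilon_ng_np$ lie in $K$ and have a bounded sum, so they are bounded. Moreover, $h_nq_n\to y_0$ and $\varepsilon_n^{-1}\pi h_nq_n=\pi p$, and $\pi h_n$ maps $K$ into the proper cone $Q_K(y_0)$. By Lemma 2.3, we can pass to a subsequence along which

$$g_ny_0\to y_\infty,\qquad h_n\to H,\qquad \varepsilon_ng_n\to G,\qquad \varepsilon_n^{-1}\pi h_n\to\Pi .$$

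We have $HK\subset K$ and $Hq=y_0$. Since $q$ is interior and $y_0$ is extreme, $H=\ell(\cdot)y_0$ for a linear functional $\ell$. From $h_ng_ny_0=y_0$, we get $\ell(y_\infty)=1$.

Next, $GK\subset K$ and $Gy_0=0$. Hence $G$ maps $T_K(y_0)$ into $K$ and vanishes on $L$. Write $G=\bar G\pi$. Since $\Pi G=\pi$, we have $\Pi\bar G=I$. We can therefore fix $n$ such that

$$\theta:=\ell(g_ny_0)>0,\qquad\|\varepsilon_n^{-1}\pi h_n\bar G-I\|<1/3.\tag{4.1}$$

Consider the automorphisms $\gamma_m:=h_mg_n$ for large $m$. They converge to the operator $\ell(g_n\cdot)y_0$ of rank one. So $\gamma_m$ has a simple real eigenvalue $\theta_m\to\theta$, and its other eigenvalues tend to zero. The corresponding spectral projection

$$P_m=\lim_{j\to\infty}(\gamma_m/\theta_m)^j$$

maps $K$ into $K$, and $x_m:=P_my_0\to y_0$. Write $P_m=\ell_m(\cdot)x_m$. Then $\ell_m\in K^*$ and $\ell_m(x_m)=\ell_m(y_0)=1$.

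The point $x_m$ is a limit of images of $y_0$ under automorphisms. Lemma 2.1 at $x_m$ thus gives $\nu_K(x_m)\ge\nu_K(y_0)$. The same lemma at $y_0$ then shows that

$$\nu_K(x_m)=\nu_K(y_0)\ \text{ for large } m,\qquad L_K(x_m)\to L.\tag{4.2}$$

On the other hand, $\varepsilon_m\gamma_m^{-1}\to R:=h_n\bar G\pi$. By (4.1), $Y=L\oplus RY$, the operator $R$ vanishes on $L$, and its eigenvalues on $RY$ lie in the disk $|\zeta-\varepsilon_n|<\varepsilon_n/3$. Let $Z_m$ be the real spectral subspace of $\varepsilon_m\gamma_m^{-1}$ for this disk. Then $Z_m\to RY$, and by (4.2), $Y=L_K(x_m)\oplus Z_m$ for large $m$.

Both summands are $\gamma_m$-invariant. Since $x_m\notin Z_m$, the simple eigenvalue $\theta_m$ does not occur on $Z_m$, and so $Z_m\subset\ker\ell_m$. For large $m$, take

$$x=x_m,\qquad t=\ell_m,\qquad W=L_K(x_m)\cap\ker\ell_m,\qquad Z=Z_m,\qquad\gamma=\gamma_m/\theta_m .$$

The ratio of the moduli of any two points of the above disk is less than $2$, so (i)–(iii) hold. □

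In these coordinates, $T_K(x)=\mathbb R\times W\times Q$, where $Q\subset Z$ is a proper cone and $\gamma_ZQ=Q$. We have $Z\ne\{0\}$ because $y_0$ is a boundary point. The automorphism $\gamma$ turns the local reduction at $x$ into a global one.

**Lemma 4.2.** *There is a $C^2$ mapping $F:W\to Z$ with $F(0)=0$, $DF(0)=0$, and $F(\gamma_Ww)=\gamma_ZF(w)$, such that for all $(w,z)\in W\times Z$,*

$$(1,w,z)\in K\iff z-F(w)\in Q.\tag{4.3}$$

*Proof.* Let $\Xi$ be a $C^2$ reduction at $x$. After composing it with a linear isomorphism, we may assume that it reduces $K$ to $Q$ and that $D\Xi(x)(t,w,z)=z$. Near the origin, the equation $\Xi(1,w,z)=0$ defines the graph $z=\varphi(w)$ of a $C^2$ mapping with $\varphi(0)=0$ and $D\varphi(0)=0$.

By Lemma 2.1, this graph consists of the points of $K\cap\{t=1\}$ near $x$ at which $\nu_K=\dim Z$. Since $\gamma$ preserves $\nu_K$, we have $\varphi(\gamma_Ww)=\gamma_Z\varphi(w)$ for small $w$. Hence

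$$F(w):=\gamma_Z^{-j}\varphi(\gamma_W^jw)$$

is independent of $j$ for large $j$. It is a $C^2$ extension of $\varphi$ to $W$ that satisfies the same identity.

By integrating $D_z\Xi$ along a segment, we can write, near the origin,

$$\Xi(1,w,z)=M(w,z)(z-\varphi(w)),\qquad\|M(w,z)-I\|=O(\|w\|+\|z\|).$$

Fix an arbitrary $(w,z)$, and apply the reduction to $\gamma^j(1,w,z)$. For all large $j$, we find that

$$(1,w,z)\in K\iff M_j(z-F(w))\in Q,\qquad M_j:=\gamma_Z^{-j}M(\gamma_W^jw,\gamma_Z^jz)\gamma_Z^j .$$

By Lemma 4.1(iii) and the spectral radius formula,

$$\|\gamma_Z^{-j}\|\,\|\gamma_Z^j\|=o(2^j),\qquad\|\gamma_W^jw\|+\|\gamma_Z^jz\|=o(2^{-j}).$$

Thus $M_j\to I$. It follows that $(1,w,z)\in K$ implies $z-F(w)\in Q$, and that $z-F(w)\in\operatorname{int}(Q)$ implies $(1,w,z)\in K$. Since $K$ is closed, (4.3) follows. □

We next use reducibility on the hyperplane $t=0$ to rule out directions of zero curvature.

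**Lemma 4.3.** *The bilinear mapping $D^2F(w)$ is $Q$-positive for every $w\in W$.*

*Proof.* By (4.3) and the convexity of $K$, the function $\mu\circ F$ is convex for each $\mu\in Q^*$. Hence $F(w)\in Q$ and $D^2F(w)(v,v)\in Q$. We first show that, for some constant $\kappa$,

$$\|F(v)\|\le\kappa\|v\|^2\qquad\forall\,v\in W.\tag{4.4}$$

By (4.3) and closedness, $K$ contains $(0,0,z)$ for all $z\in Q$. Fix $z_1\in\operatorname{int}(Q)$ and put $y_1=(0,0,z_1)$. Consider a functional in $K^*$ that vanishes at $y_1$. Its $z$-part belongs to $Q^*$ and vanishes at $z_1$, so it is zero. Its $w$-part is then bounded below on $W$ by (4.3), so it is zero too. Therefore, $T_K(y_1)=\{t\ge0\}$.

By reducibility at $y_1$, the cone $K$ is given near $y_1$ by one $C^2$ inequality $\xi\ge0$, where

$$\xi(t,w,z_1)=t+O(t^2+\|w\|^2).$$

Hence there is $b>0$ such that $(b\|w\|^2,w,z_1)\in K$ for all small $w$. Taking $w=v/(b\|v\|^2)$ and multiplying by $b\|v\|^2$, we obtain $(1,v,b\|v\|^2z_1)\in K$ for all large $v$. Thus both $F(v)$ and $b\|v\|^2z_1-F(v)$ lie in the pointed cone $Q$. This gives (4.4) for large $v$. For bounded $v$, it follows from Taylor's formula.

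The set $W_0:=\{v:D^2F(0)(v,v)=0\}$ is a linear space, being the kernel of the positive-semidefinite form $\mu\circ D^2F(0)$ for $\mu\in\operatorname{int}(Q^*)$. It is $\gamma_W$-invariant, since

$$D^2F(\gamma_Ww)(\gamma_Wv,\gamma_Wv)=\gamma_ZD^2F(w)(v,v).\tag{4.5}$$

Suppose that $W_0\neq\{0\}$. Then $W_0$ contains an invariant subspace $V$ of dimension one or two on which $\gamma_W$ multiplies a suitable norm by a constant $\alpha>0$. Put $\Gamma:=\alpha^{-2}\gamma_Z$. For $v\in V$, consider the vectors

$$\Gamma^jF(v)=\alpha^{-2j}F(\gamma_W^jv),\qquad j\in\mathbb Z.$$

They are bounded by (4.4), and they tend to zero as $j\to+\infty$ because $V\subset W_0$. They therefore lie in an invariant subspace on which $\|\Gamma^j\|\to0$ as $j\to+\infty$. Writing $F(v)=\Gamma^j(\Gamma^{-j}F(v))$, we conclude that $F(v)=0$. Thus $K$ contains the affine space $\{1\}\times V\times\{0\}$, which is impossible for a closed pointed cone.

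Hence $D^2F(0)$ is $Q$-positive. By continuity, so is $D^2F(w)$ for small $w$. Identity (4.5) extends this to all $w$, since $\gamma_W^jw\to0$. □

**Proposition 4.1.** *Under the assumptions of this section, $K\cong S(Q,B)$ for a proper cone $Q\cong Q_K(y_0)$ and a $Q$-positive mapping $B$.*

*Proof.* Write $y_0=(1,w_0,z_0)$. By (2.2), applied to the submersion $z-tF(w/t)$, the equality $\nu_K(y_0)=\dim Z$ implies that $z_0=F(w_0)$. Make the linear change of coordinates

$$(t,w,z)\mapsto\bigl(t,\ w-tw_0,\ z-tF(w_0)-DF(w_0)(w-tw_0)\bigr).$$

Then $y_0=(1,0,0)$, and (4.3) holds with $F$ replaced by

$$\tilde F(w)=F(w_0+w)-F(w_0)-DF(w_0)w=B(w)+o(\|w\|^2),$$

where $B:=\frac12D^2F(w_0)$ is $Q$-positive by Lemma 4.3. In particular, $T_K(y_0)=\mathbb R\times W\times Q$. So $Q\cong Q_K(y_0)$, and the $z$-coordinate $p_z$ of the point $p$ in (2.4) lies in $\operatorname{int}(Q)$.

Let $a_n(t,w,z):=(t,\varepsilon_n^{-1/2}w,\varepsilon_n^{-1}z)$. The cone $a_nK$ is described by (4.3) with the mapping $\varepsilon_n^{-1}\tilde F(\varepsilon_n^{1/2}w)$, which converges to $B(w)$ locally uniformly. Any limit of a subsequence of $a_nK$ is thus a closed convex cone in $\{t\ge0\}$ that agrees with $S(Q,B)$ on $\{t>0\}$. Hence $a_nK\to S(Q,B)$.

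The mappings $u_n:=a_ng_n^{-1}$ take $K$ onto $a_nK$, and

$$u_nq_n=a_n(y_0+\varepsilon_np)\to(1,0,p_z)\in\operatorname{int}(S(Q,B)).$$

Lemma 2.3 applies to both $u_n$ and $u_n^{-1}$. Therefore, a subsequence of $u_n$ converges to an isomorphism of $K$ onto $S(Q,B)$. □

## 5. Rigidity of Cone Reducible Cones

Combining the two preceding sections, we obtain the main result.

**Theorem 5.1.** *Let $K$ be a proper cone that is $C^2$-cone reducible at every point, and let $y_0$ span an extreme ray of $K$. Then the following conditions are equivalent:*

(i) *$K$ is rescalable at $y_0$;*

(ii) *there is a linear isomorphism of $K$ onto a Siegel cone that takes $y_0$ to $(1,0,0)$;*

(iii) *the factor of $K$ containing $y_0$ is symmetric.*

*In particular, if $K$ is also indecomposable and is rescalable at one extreme ray, then $K$ is symmetric.*

*Proof.* We may assume that $\dim Y\ge2$. Suppose that (i) holds. By Proposition 4.1, $K\cong S(Q,B)$ with $Q\cong Q_K(y_0)$. Theorem 3.1 and (3.2) then give

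$$K\cong A\oplus Q_2,\qquad Q_K(y_0)\cong Q_A(1,0,0)\oplus Q_2,$$

where $A=S(Q_1,B)$ is indecomposable and symmetric. Lemma 2.2 yields (iii).

Suppose that (iii) holds. The factor containing $y_0$ is isomorphic to a Siegel cone by Example 3.1, and by (J1) the isomorphism can be chosen to take $y_0$ to $(1,0,0)$. Since $S(Q,B)\oplus R=S(Q\oplus R,B)$, we obtain (ii).

Finally, (ii) implies (i): take $p=(1,0,z_1)$ with $z_1\in\operatorname{int}(Q)$, and $g_n(t,w,z)=(t,\varepsilon_n^{-1/2}w,\varepsilon_n^{-1}z)$. □

**Corollary 5.1.** *For a proper cone $K$, the following conditions are equivalent:*

(i) *$K$ is symmetric;*

(ii) *$K$ is quasi-homogeneous and $C^2$-cone reducible;*

(iii) *$K$ is homogeneous and $C^1$-cone reducible.*

*Proof.* It is known that symmetric cones are $C^2$-cone reducible. At a point with support idempotent $c$, an analytic reduction to the cone of squares of $J(c,0)$ is given by the Schur complement $x_0-P(x_{1/2})x_1^{-1}$, where $x=x_1+x_{1/2}+x_0$ is the Peirce decomposition (see [6]). Thus (i) implies (ii) and (iii).

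If (ii) holds, then $K$ is rescalable at every extreme ray, and all its factors are symmetric by Theorem 5.1.

Suppose that (iii) holds. The identity component of $\operatorname{Aut}(K)$ is transitive on $\operatorname{int}(K)$ and preserves each factor $C$. So $C$ is homogeneous, and hence isomorphic to a Siegel cone. If $K=C\oplus R$ and $r$ is a relative interior point of $R$, then $Q_C(y)\cong Q_K(y+r)$ for all $y\in C$. Therefore, $C$ is tangentially stable. Being indecomposable, it is symmetric by Theorem 3.1. □

Thus, among homogeneous proper cones, the reducibility assumption of [12, Theorem 5.1] holds at every point only for the symmetric ones. In condition (ii) of the corollary, $C^2$ cannot be replaced by $C^1$, because there are quasi-homogeneous strictly convex projective domains with $C^1$ boundary that are not ellipsoids [1]. The following examples concern the assumptions of Theorem 5.1.

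**Example 5.1.** *The ray must be extreme, and it is not enough that an orbit accumulates at it.* Let

$$K:=\{X\in\mathcal S^4_+:\operatorname{tr}(\Lambda X)=0\},\qquad\Lambda:=\begin{pmatrix}0&I_2\\ I_2&0\end{pmatrix}.$$

This is a proper cone in a space of dimension nine. For $X\ne0$, we have $\Lambda X\neq0$, so $\Lambda$ is not orthogonal to $\operatorname{lin}(T_{\mathcal S^4_+}(X))$. Hence every nonzero point of $K$ is nondegenerate for the inclusion of the hyperplane into $\mathcal S^4$. By [12, Proposition 3.2], $K$ is $C^2$-cone reducible at these points, and at the origin this is trivial.

Faces of $\mathcal S_+^4$ of rank at least two have dimension at least three. So the extreme rays of $K$ are spanned by the matrices $vv^T$ with $v^T\Lambda v=0$, and they form a connected surface. Thus $K$ is indecomposable. It is not symmetric, since $(k-1)d=2$ would make its dimension $2k$, which is even.

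Nevertheless, $K$ is rescalable at the nonextreme point $X_0=\operatorname{diag}(I_2,0)$. Indeed, congruence by $\operatorname{diag}((1+\varepsilon)^{-1/2}I_2,\varepsilon^{-1/2}I_2)$ preserves $K$ and takes $X_0+\varepsilon I_4$ to $I_4$.

Moreover, the orbit of $I_4$ accumulates at every extreme ray. Given a $\Lambda$-isotropic $v\ne0$, choose an isotropic $v'$ with $v^T\Lambda v'=1$. Let $g_s$ multiply $v$ by $s$, multiply $v'$ by $s^{-1}$, and fix their $\Lambda$-orthogonal complement. Then $X\mapsto s^{-2}g_sXg_s^T$ is an automorphism of $K$, and $s^{-2}g_sg_s^T\to\|v'\|^2vv^T$ as $s\to\infty$. This contrasts with the smooth, positively curved case, where a single boundary accumulation point suffices [13].

**Example 5.2.** *Reducibility near the given ray is not enough.* Let $Q=\mathbb R^2_+$ and $B(w)=(w_1^2,w_2^2)$. Then $S(Q,B)$ is Vinberg's five-dimensional cone, which is indecomposable and homogeneous but not symmetric [15]. It is rescalable at $(1,0,0)$ and $C^2$-cone reducible at all points with $t>0$. Inequality (3.4) fails for $w_0=(1,1)$.

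**Example 5.3.** *Reduction mappings with Lipschitz derivatives are not enough.* Let

$$K:=\{(t,w,z)\in\mathbb R\times\mathbb R^2\times\mathbb R:\ t\ge0,\ z\ge0,\ tz\ge(w_1^4+w_2^4)^{1/2}\}.$$

The function $tz-(w_1^4+w_2^4)^{1/2}$ has a Lipschitz gradient and reduces $K$ to $\mathbb R_+$ at every nonzero boundary point. In particular, $\nu_K=1$ at all these points, so this four-dimensional cone is indecomposable. It is rescalable at the extreme ray through $(1,0,0)$ by the same dilations as a Siegel cone. Its boundary is not $C^2$ at that point, and so, by Corollary 5.1, $K$ is not symmetric.

## REFERENCES

1. Y. Benoist, "Convexes divisibles. I," In: *Algebraic Groups and Arithmetic*, Tata Inst. Fund. Res., Mumbai (2004), pp. 339–374.
2. J.-P. Benzécri, "Sur les variétés localement affines et localement projectives," *Bull. Soc. Math. France*, **88**, 229–332 (1960).
3. J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer-Verlag, New York (2000).
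4. J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, Oxford (1994).
5. H. Flanders, "On spaces of linear transformations with bounded rank," *J. London Math. Soc.*, **37**, 10–16 (1962).
6. M. S. Gowda and R. Sznajder, "Schur complements, Schur determinantal and Haynsworth inertia formulas in Euclidean Jordan algebras," *Linear Algebra Appl.*, **432**, 1553–1559 (2010).
7. R. A. Hauser and O. Güler, "Self-scaled barrier functions on symmetric cones and their classification," *Found. Comput. Math.*, **2**, 121–143 (2002).
8. K. Jo, "Quasi-homogeneous domains and convex affine manifolds," *Topology Appl.*, **134**, 123–146 (2003); arXiv:math/0305027.
9. C. Kai and T. Nomura, "A characterization of symmetric cones through pseudoinverse maps," *J. Math. Soc. Japan*, **57**, 195–215 (2005).
10. S. I. Pinchuk, "Homogeneous domains with piecewise-smooth boundaries," *Math. Notes*, **32**, 849–852 (1982).
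11. J.-P. Rosay, "Sur une caractérisation de la boule parmi les domaines de $\mathbb C^n$ par son groupe d'automorphismes," *Ann. Inst. Fourier*, **29**, No. 4, 91–97 (1979).
12. A. Shapiro, "Sensitivity analysis of generalized equations," *J. Math. Sci.*, **115**, No. 4, 2554–2565 (2003).
13. E. Socié-Méthou, "Caractérisation des ellipsoïdes par leurs groupes d'automorphismes," *Ann. Sci. École Norm. Sup.*, **35**, 537–548 (2002).
14. V. A. Truong and L. Tunçel, "Geometry of homogeneous convex cones, duality mapping, and optimal self-concordant barriers," *Math. Program.*, **100**, 295–316 (2004).
15. E. B. Vinberg, "The theory of convex homogeneous cones," *Trans. Moscow Math. Soc.*, **12**, 340–403 (1963).
16. B. Wong, "Characterization of the unit ball in $\mathbb C^n$ by its automorphism group," *Invent. Math.*, **41**, 253–257 (1977).
17. A. Zimmer, "Characterizing the unit ball by its projective automorphism group," *Geom. Topol.*, **20**, 2397–2432 (2016); arXiv:1506.09144.
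18. A. Zimmer, "A higher-rank rigidity theorem for convex real projective manifolds," *Geom. Topol.*, **27**, 2899–2936 (2023); arXiv:2001.05584.
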